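# Annealed SVGD Tracks Its Bandwidth: a Spectral and Variational Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) is usually run with a Gaussian kernel and judged by its final particles. For this kernel, however, the known polynomial rates control only averages over the iterates, in kernel Stein discrepancy. We prove a polynomial Wasserstein rate for the last iterate of the discrete-time, finite-particle algorithm, for every smooth positive target on the $d$-dimensional torus. We use the exponential bandwidth schedule $\sigma(t)=\sigma_0e^{-rt}$ that Turan, Dufour and Ovsjanikov proposed for generative drifting. If $r$ is below a spectral gap of the target, the $W_2$ error is at most a constant times the current bandwidth. After $O(N)$ iterations, $N$ particles have error $O(N^{-1/(d+2)})$ with probability at least $1-e^{-N}$. No convexity or warm start is needed. In the mean-field case the bound is sharp up to a logarithmic factor, while a fixed bandwidth can require $\exp(\Omega(\varepsilon^{-2}))$ iterations to reach error $\varepsilon$. The proof writes the Gaussian repulsion as the divergence of a positive semidefinite tensor. It also gives the joint many-particle, small-bandwidth limit of SVGD whenever $N\sigma^d\to\infty$.

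## 1 Introduction

Many sampling methods access a density $p\propto e^{-V}$ only through its score. SVGD (Liu & Wang, 2016) does so deterministically: particles follow a kernel average of the score and repel one another. Its entropy dissipation gives good bounds on the time-averaged kernel Stein discrepancy (Korba et al., 2020; Banerjee et al., 2025). For the Gaussian kernel, three questions have remained open:

1. *Last iterate.* How fast do the particles actually returned approach $p$? Even in the mean-field limit, the known rates use nonsmooth kernels (Carrillo et al., 2024; Chizat et al., 2026).
2. *Bandwidth.* How should it be chosen to obtain a polynomial rate in a kernel-independent metric?
3. *Joint limit.* What happens when the particle number grows while the kernel concentrates? Carrillo et al. (2026) pose this as an open problem.

Our approach comes from Turan et al. (2026), who study drifting generative models. They identify the Gaussian mean shift with the score of a smoothed density. From the linearized dynamics they find that a fixed bandwidth freezes high frequencies, and they release those frequencies by shrinking the bandwidth exponentially.

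We carry this idea to SVGD and prove that it works for the nonlinear particle system. Let $\mu$ be the empirical measure, $v$ its SVGD velocity, $P_s$ Gaussian smoothing at variance $s$, and $w=P_{\sigma^2/2}\mu$. Symmetrizing the mean-shift identity gives

$$
P_{\sigma^2/2}(\mu v)=-\nabla\!\cdot S-J,\qquad S\succeq0,\qquad S\approx\tfrac12w^2I,\qquad J\approx w^2\nabla V. \tag{1}
$$

Since $S$ is positive semidefinite, it can be paired with the Jacobian of an optimal transport map without any bound on that Jacobian. This lets us answer all three questions on the torus:

1. **A pressure identity** (§4). We prove (1) for every probability measure, with errors controlled by the Stein discrepancy.
2. **The joint limit** (§5.2). The particles follow a local diffusion equation, with squared error $O(\sigma^2+1/(N\sigma^d))$ beyond the initial sampling error.
3. **A bandwidth barrier** (§5.3). For the uniform target, the worst-case mean-field error after $n$ steps is at least $c\,\sigma_n/\sqrt{\log(n+2)}$.
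4. **Global last-iterate convergence** (§6). Exponential annealing achieves error $O(\sigma_n)$, and hence $O(N^{-1/(d+2)})$ after $O(N)$ iterations.

## 2 Background

**Gaussian smoothing.** We identify functions and measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with their periodic extensions. Let $G_s$ be the centered Gaussian density on $\mathbb R^d$ with covariance $sI$, and let $P_s\mu=G_s*\mu$. The mean-shift identity is

$$
\int_{\mathbb R^d}(y-x)\,G_s(x-y)\,\mu(dy)=s\,\nabla P_s\mu(x). \tag{2}
$$

Division by $P_s\mu$ gives the score form in Turan et al. (2026), also known as Tweedie's formula. We write $\|\cdot\|$ for the $L^2(\mathbb T^d)$ norm. For matrices, $|\cdot|$ and $:$ denote the Frobenius norm and inner product.

**Optimal transport.** We use two published facts about smooth positive probability densities $w,\rho$ on $\mathbb T^d$.

- **(OT1)** (Cordero-Erausquin, 1999.) There is $\phi\in C^2(\mathbb T^d)$ such that $T=\mathrm{id}-\nabla\phi$ pushes $w$ to $\rho$, with
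$$\nabla T\succ0,\qquad \det\nabla T=\frac{w}{\rho\circ T},\qquad |\nabla\phi|\le\frac{\sqrt d}2,\qquad W_2^2(w,\rho)=\int w|\nabla\phi|^2.$$
- **(OT2)** (Peyre, 2018.) $W_2(w,\rho)\le2\sup\{\int\psi\,(w-\rho):\int\rho|\nabla\psi|^2\le1\}$.

## 3 Stein Variational Gradient Descent

Fix $V\in C^\infty(\mathbb T^d)$, normalized so that $p=e^{-V}$ is a probability density. For $0<\sigma\le1$, let $K_\sigma=\sum_{m\in\mathbb Z^d}G_{\sigma^2}(\cdot+m)$. The SVGD velocity of a probability measure $\mu$ is

$$
v(x)=-\int_{\mathbb T^d}\big[K_\sigma(x-y)\nabla V(y)+\nabla K_\sigma(x-y)\big]\,\mu(dy).
$$

Given $\sigma_0,\eta\in(0,1]$ and $r\ge0$, the algorithm is

$$
\mu_{n+1}=(\mathrm{id}+h_nv_n)_\#\mu_n,\qquad h_n=\eta\,\sigma_n^{d+2},\qquad t_n=\sum_{m<n}h_m,\qquad \sigma_n=\sigma_0e^{-rt_n}. \tag{3}
$$

A subscript $n$ means evaluation at $(\mu_n,\sigma_n)$. Thus (3) is ordinary SVGD with the periodized kernel $e^{-|x-y|^2/2\sigma_n^2}$ and step size $\eta(2\pi)^{-d/2}\sigma_n^2$.

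Fix any $B\ge1$. We consider two initializations.

- **Particles** ($N<\infty$): $\mu_0$ is the empirical measure of $N$ independent draws from a density $\rho_0\le Bp$.
- **Mean field** ($N=\infty$): $\mathrm{KL}(\mu_0\|p)\le\log B$. In this case $1/N=e^{-N}=0$.

Constants $C$ may depend on $d$, $V$ and the fixed parameters of each statement. They never depend on $\mu$, $\sigma$, $\eta$, $n$ or $N$.

## 4 SVGD is a Pressure Law

### 4.1 The Core Identity

Put $\tau=\sigma^2$ and define

$$
w=P_{\tau/2}\mu,\qquad g=\nabla w+P_{\tau/2}(\mu\nabla V),\qquad D=\|g\|^2 .
$$

Then $v=-P_{\tau/2}g$, and $D$ is the squared kernel Stein discrepancy. The field $g/w$ is the score of $w$ minus a local average of the score of $p$.

**Theorem 4.1 (Gaussian repulsion as a pressure).** For every probability measure $\mu$ there are a smooth symmetric matrix field $S\succeq0$, a vector field $J$ and a function $R\ge0$ such that $P_{\tau/2}(\mu v)=-\nabla\!\cdot S-J$ and

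$$
\big|S-\tfrac12w^2I\big|+\big|J-w^2\nabla V\big|\le CR\,(w+R),\qquad \|R\|^2\le C\sigma^2(1+D).
$$

*Proof.* See Appendix A.2.

### 4.2 Connection to the Stein Discrepancy

The following bounds have constants uniform in the bandwidth.

**Lemma 4.2.** For every probability measure $\mu$:

1. $\|v\|_\infty^2\le C\sigma^{-d}D$ and $\|\nabla v\|_\infty^2\le C\sigma^{-d-2}D$;
2. $\|w\|^2+\|\nabla w\|^2\le C(1+D)$;
3. $\|w-p\|^2\le C(D+\sigma^2)$.

*Proof.* See Appendix A.1.

The next statement is a high-probability version of the joint-entropy argument of Banerjee et al. (2025), with the bandwidth made explicit.

**Proposition 4.3 (Dissipation budget).** There is $\eta_0=\eta_0(d,V)\in(0,1]$ such that, for $\eta\le\eta_0$ and each $n$, with probability at least $1-e^{-N}$,

$$
\sum_{m<n}h_mD_m\le2\log B+2+\frac{C\eta n}{N}.
$$

*Proof.* See Appendix A.3.

### 4.3 The Local Equation and Its Spectrum

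Dropping the errors in Theorem 4.1 leads to

$$
\partial_t\rho=\nabla\!\cdot\big(\tfrac12\nabla\rho^2+\rho^2\nabla V\big). \tag{4}
$$

For $f=\rho/p$, this reads $\partial_tf=-\frac12\mathcal A(f^2)$, where

$$
\mathcal A\psi=-p^{-1}\nabla\!\cdot(p^2\nabla\psi).
$$

The maximum principle keeps $f$ between its initial bounds. Smooth positive data therefore have a global smooth positive solution, by classical parabolic theory (Ladyzhenskaya et al., 1968).

The elliptic operator $\mathcal A$ is self-adjoint on $L^2(p)$. It has smooth orthonormal eigenfunctions $\psi_0=1,\psi_1,\dots$ and eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty$. The Poincaré inequality on the torus gives

$$\lambda_1\ge4\pi^2(\min p)^2/\max p.$$

## 5 Theoretical Consequences of the Identity

### 5.1 Wasserstein Stability

Proposition 4.3 shows that most iterates are good, but it does not locate them. The following deterministic inequality links each iterate to the next. Write

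$$\epsilon_n^2=\sigma_n^2(1+D_n).$$

**Proposition 5.1 (One-step inequality).** Let $\rho_t$ be a smooth positive probability solution of (4) on $[0,t_*]$, or let $\rho_t\equiv p$ and $t_*=\infty$. Put $\mathcal W_n=W_2(w_n,\rho_{t_n})$. There is $C_1=C_1(d,V,r,\rho)$ such that, whenever $t_{n+1}\le t_*$,

$$
\mathcal W_{n+1}^2\le \mathcal W_n^2+h_n\Big[-\tfrac12\|w_n-\rho_{t_n}\|^2+C_1\mathcal W_n^2+C_1\epsilon_n^2\Big].
$$

*Proof.* See Appendices B.1 and B.2.

The discrepancy enters with the factor $\sigma_n^2$. As a result, spending the entire dissipation budget late in the run adds only a small error.

### 5.2 The Joint Limit

**Theorem 5.2 (Many particles and a small bandwidth).** Let $r=0$, so that $\sigma_n\equiv\sigma$, and let $\eta\le\eta_0$. Let $\rho_t$ solve (4) from a smooth positive density $\rho_0$, and draw the particles independently from $\rho_0$. For each $t_*<\infty$, with probability at least $1-e^{-N}$,

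$$
\max_{t_n\le t_*}W_2^2(\mu_n,\rho_{t_n})\le C\Big(W_2^2(\mu_0,\rho_0)+\sigma^2+\frac1{N\sigma^d}\Big).
$$

In particular, the left side tends to zero in probability when $\sigma\to0$ and $N\sigma^d\to\infty$.

*Proof.* See Appendix B.3.

### 5.3 Why Shrink the Bandwidth?

Around the uniform target, the Fourier mode $k$ is damped at rate $4\pi^2|k|^2e^{-2\pi^2\sigma^2|k|^2}$. This is the bottleneck found by Turan et al. (2026). It persists without linearization.

**Proposition 5.3 (Bandwidth barrier).** Let $p=1$ and $N=\infty$. Run SVGD with any prescribed nonincreasing bandwidths $\sigma_m\le1$ and steps $h_m\le\sigma_m^2$. For every $n$ there is a smooth initial density with values in $[\frac12,\frac32]$ such that

$$
W_2(\mu_n,p)\ge\frac{c\,\sigma_n}{\sqrt{\log(n+2)}},
$$

where $c>0$ is an absolute constant.

*Proof.* See Appendix B.4.

At a fixed bandwidth, guaranteeing error $\varepsilon$ over this class therefore takes at least $\exp(c^2\sigma^2/\varepsilon^2)-2$ iterations.

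## 6 From Theory to Practice

### 6.1 Exponential Bandwidth Annealing

We can now state the main result.

**Theorem 6.1 (Global last-iterate convergence).** Let $r>0$, and let $0<\kappa\le r$ satisfy $\kappa<\lambda_1$. There is $C=C(d,V,B,r,\kappa)$ such that, for all $\eta\le\eta_0$, $\sigma_0\le1$ and $N\le\infty$, with probability at least $1-e^{-N}$,

$$
W_2(\mu_n,p)\le Ce^{-\kappa t_n}\qquad\text{for every }n\le N/\eta .
$$

*Proof.* See Appendix C.

The proof combines two estimates. Proposition 5.1 controls high frequencies, and the spectrum of $\mathcal A$ controls finitely many low ones. Together they give a Lyapunov function near $p$. The dissipation budget forces the iterates into that neighborhood by a time $t_n$ bounded independently of $N$.

### 6.2 Iteration and Particle Complexity

The clock $t_n$ depends on how the kernel is normalized, so we also give the result in terms of iterations.

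**Corollary 6.2.** Fix $\sigma_0\le1$ and $0<r<\lambda_1$, and let $\eta\le\eta_0$. With probability at least $1-e^{-N}$,

$$
W_2(\mu_n,p)\le C\sigma_n\le C'(1+\eta n)^{-1/(d+2)}\qquad\text{for every }n\le N/\eta.
$$

In particular, for finite $N$,

$$
W_2\big(\mu_{\lfloor N/\eta\rfloor},\,p\big)\le C'N^{-1/(d+2)} .
$$

*Proof.* Take $\kappa=r$ in Theorem 6.1. The sequence $u_n=(\sigma_0/\sigma_n)^{d+2}$ starts at $1$ and satisfies
$$u_{n+1}=u_ne^{(d+2)rh_n}\ge u_n+(d+2)r\eta\sigma_0^{d+2}.\qquad\square$$

For $r\ge\lambda_1$ the same calculation gives the exponent $\kappa/(r(d+2))$ for any $\kappa<\lambda_1$. Every annealing rate therefore yields polynomial convergence.

By Proposition 5.3, the mean-field bound $C\sigma_n$ is sharp up to $\sqrt{\log(n+2)}$ for the uniform target. For particles, no measure with $N$ atoms has error below $cN^{-1/d}$, since $N$ balls of radius $c'N^{-1/d}$ carry at most half the mass of $p$.

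## 7 Related Work

**Mean-field SVGD.** Lu et al. (2019) prove weak convergence without a rate, and Korba et al. (2020) bound the averaged Stein discrepancy. Duncan et al. (2023) find obstructions to exponential entropy decay for regular kernels. Carrillo et al. (2024) obtain exponential decay on $\mathbb R^d$ for target-weighted kernels with quadratic Fourier decay. Chizat et al. (2026) prove last-iterate polynomial rates on the torus for Riesz-type kernels and initial data near the target. Theorem 6.1 uses a weaker metric than these last two works, but it is global and covers Gaussian kernels, particles and discrete time.

**Finite particles.** Shi & Mackey (2023) obtain a Stein discrepancy rate of order $1/\sqrt{\log\log N}$. The closest work is Banerjee et al. (2025). They prove the rate $N^{-1/2}$ in that discrepancy for time averages on $\mathbb R^d$, and averaged Wasserstein bounds for a bilinear-plus-Matérn kernel. Later work treats regularized SVGD (He et al., 2026), uniform-in-time propagation of chaos (Balasubramanian et al., 2026) and weaker hypotheses (arXiv:2612.41400).

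In our setting, the entropy argument of Banerjee et al., combined with Lemma 4.2 and a tuned fixed bandwidth, gives error $N^{-1/(d+4)}$ at some iterate. Corollary 6.2 improves this exponent and controls the last iterate.

**Concentrating kernels.** Carrillo et al. (2026) derive local limits of SVGD on $\mathbb R^d$, starting from the mean-field equation. Theorem 5.2 settles the periodic Gaussian case of their joint-limit question for smooth positive data. Related limits are known for the porous medium equation (Lions & Mas-Gallic, 2001), with Wasserstein rates by Amassad & Zhou (2025), and for the heat equation with a resolvent kernel (Agazzi et al., 2026).

**Stress tensors and multiple scales.** Writing pair forces as the divergence of a stress goes back to Irving & Kirkwood (1950). Serre (2018) pairs positive tensors with Brenier maps through a determinant inequality, and Lemma B.1 is a stable form of that device. The schedule in (3) is due to Turan et al. (2026), whose annealing theorem concerns linearized drifting around a homogeneous background. Stéphanovitch & Aamari (2026) study fixed-scale obstructions and multihead acceleration for drifting.

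## 8 Conclusion

On the torus, Gaussian SVGD with an exponentially shrinking bandwidth converges at a polynomial rate in the number of iterations and particles. The guarantee holds for the last iterate and for every smooth positive target. It rests on one identity: the smoothed repulsion is the divergence of a positive tensor close to a scalar pressure.

## 9 Limitations and Future Work

**Domain and constants.** The proofs use compactness and a positive lower bound on $p$, so they do not cover $\mathbb R^d$. The constants are not optimized and can be very large in $d$ and $V$.

**Rates and schedules.** The gap between the exponents $1/(d+2)$ and $1/d$ remains. Theorem 6.1 makes no claim beyond $N/\eta$ iterations, and it does not cover data-dependent bandwidths such as the median heuristic. We report no experiments.

## A Detailed Proofs for Section 4

### A.1 Proof of Lemma 4.2

**(1)** Apply Cauchy–Schwarz to $v=-K_{\sigma/\sqrt2}*g$, using $\|\nabla^jK_{\sigma/\sqrt2}\|^2\le C\sigma^{-d-2j}$ for $j=0,1$.

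**(2)** Since $\mu\ge0$, we have $\|\nabla w\|\le\sqrt D+\|\nabla V\|_\infty\|w\|$. All Fourier coefficients of $w$ have modulus at most one. Splitting into low and high frequencies gives $\|w\|\le\delta\|\nabla w\|+C_\delta$ for every $\delta>0$. Choose $\delta$ small and combine the two bounds.

**(3)** Since $\nabla V$ is Lipschitz and $|x|G_{\tau/2}(x)\le C\sigma G_\tau(x)$,

$$
|p\nabla(w/p)-g|=|w\nabla V-P_{\tau/2}(\mu\nabla V)|\le C\sigma P_\tau\mu=C\sigma P_{\tau/2}w .
$$

By (2), $\|\nabla(w/p)\|^2\le C(D+\sigma^2)$. The function $w/p$ has mean one under $p$, so the Poincaré inequality for $p$ finishes the proof. $\square$

### A.2 Proof of Theorem 4.1

Define, with $x$ and $y$ ranging over $\mathbb R^d$,

$$
S(z)=\frac1\tau\int_0^{1/2}\!\!\iint(x-y)^{\otimes2}\,G_\tau(x-y)\,G_{\tau/2}\big(z-y-\theta(x-y)\big)\,\mu(dx)\mu(dy)\,d\theta,
$$

$$
J(z)=\iint\nabla V(x)\,G_\tau(x-y)\,G_{\tau/2}(z-y)\,\mu(dx)\mu(dy).
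$$

Then $S\succeq0$ and $J=P_{\tau/2}\big(\mu P_\tau(\mu\nabla V)\big)$.

**Step 1: The identity.** Let $\Psi$ be a periodic $C^1$ vector field, and put $\tilde\Psi=P_{\tau/2}\Psi$. In this step pairs $(x,y)$ are taken modulo simultaneous integer translations. By (2) and the symmetry $x\leftrightarrow y$,

$$
-\int\tilde\Psi\cdot\nabla P_\tau\mu\,d\mu=\frac1{2\tau}\iint\big(\tilde\Psi(x)-\tilde\Psi(y)\big)\cdot(x-y)\,G_\tau(x-y)\,\mu(dx)\mu(dy).
$$

Write the difference as the integral of $\nabla\tilde\Psi$ along $y+\theta(x-y)$, for $\theta\in[0,1]$. The two halves of this interval contribute equally, again by symmetry. The right side thus equals $\int\nabla\Psi:S$. Adding the term containing $\nabla V$ gives

$$
\int P_{\tau/2}\Psi\cdot v\,d\mu=\int\nabla\Psi:S-\int\Psi\cdot J, \tag{5}
$$

which is the asserted identity.

**Step 2: The remainder.** Set

$$
R(z)^2=\tau w(z)^2+\int G_{3\tau}(u)|w(z-u)-w(z)|^2du+\int_0^{1/2}\!\!\int G_\tau(u)|w(z-\theta u)-w(z)|^2du\,d\theta .
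$$

Since $\|w(\cdot-u)-w\|\le|u|\,\|\nabla w\|$, Lemma 4.2 gives $\|R\|^2\le C\tau(1+D)$.

Fix $z$, and write $c=w(z)$ and $R=R(z)$. Since $G_{5\tau/2}\le CG_{3\tau}$,

$$
P_{3\tau}\mu(z)=P_{5\tau/2}w(z)\le c+CR. \tag{6}
$$

Let $m=y+\alpha(z-y)$ with $\alpha\in[0,1]$. Then $|x-z|^2+|y-z|^2\le3(|x-m|^2+|y-z|^2)$, and hence

$$G_\tau(z-y)G_\tau(x-m)\le CG_{3\tau}(z-y)G_{3\tau}(z-x).$$

By Cauchy–Schwarz and (6),

$$
\iint G_\tau(z-y)\,G_\tau(x-m)\,|w(x)-c|\,dx\,\mu(dy)\le CR(c+R). \tag{7}
$$

**Step 3: The estimate for $S$.** Split $\mu(dx)=c\,dx+\nu(dx)$, leaving $\mu(dy)$ unchanged. The part $c\,dx$ contributes

$$
\frac c\tau\int_0^{1/2}\!\!\int u^{\otimes2}G_\tau(u)\,w(z-\theta u)\,du\,d\theta=\tfrac12c^2I+O(cR).
$$

For the part $\nu$, completing the square gives

$$
G_\tau(x-y)\,G_{\tau/2}\big(z-y-\theta(x-y)\big)=G_{s_1}(z-y)\,G_{s_2}(x-m),
$$

where

$$
s_1=(\tfrac12+\theta^2)\tau,\qquad s_2=\frac{\tau}{1+2\theta^2},\qquad m=y+\frac{2\theta}{1+2\theta^2}(z-y).
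$$

Put $b=m-y$ and $F=P_{s_2}\nu=P_{s_2-\tau/2}(w-c)$. Identity (2) and its derivative yield

$$
\int(x-y)^{\otimes2}G_{s_2}(x-m)\,\nu(dx)=\Big[(b^{\otimes2}+s_2I)F+s_2(b\otimes\nabla F+\nabla F\otimes b)+s_2^2\nabla^2F\Big](m).
$$

Because $\theta\le\frac12$, we have $s_2-\tau/2\in[\tau/6,\tau/2]$. Hence $\sigma^j|\nabla^jG_{s_2-\tau/2}|\le CG_\tau$ for $j\le2$. Since $|b|\le|z-y|$, the last display has norm at most

$$
C(\tau+|z-y|^2)\int G_\tau(x-m)\,|w(x)-c|\,dx .
$$

Also $s_1\in[\tau/2,3\tau/4]$, so $(1+|z-y|^2/\tau)G_{s_1}(z-y)\le CG_\tau(z-y)$. By (7), the part $\nu$ contributes $O(R(c+R))$.

**Step 4: The estimate for $J$.** We have

$$|x-z|\,G_\tau(x-y)G_{\tau/2}(z-y)\le C\sigma\,G_{3\tau}(z-x)G_{3\tau}(z-y).$$

By (6), replacing $\nabla V(x)$ by $\nabla V(z)$ in $J$ costs at most $C\sigma(c+R)^2$. This is at most $CR(c+R)$ because $\sigma c\le R$. After the replacement, the coefficient of $\nabla V(z)$ is

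$$
c^2+\iint G_{\tau/2}(z-y)\,G_{\tau/2}(x-y)\,(w(x)-c)\,dx\,\mu(dy).
$$

Apply (7) with $m=y$. $\square$

### A.3 Proof of Proposition 4.3

If a square matrix $M$ has operator norm at most $\frac12$, then $|\operatorname{tr}M^j|\le2^{2-j}|M|^2$ for $j\ge2$. The power series of the logarithm gives

$$
\log\det(I+M)\ge\operatorname{tr}M-|M|^2. \tag{8}
$$

Write $v(x)=\int\Phi(x,y)\mu(dy)$, with $\Phi$ as in §3. All first derivatives of $\Phi$ are bounded by $C\sigma^{-d-2}$.

**Particles.** One iteration is a map of $(\mathbb T^d)^N$ with Jacobian $I+hA$, where $A$ has blocks

$$
A_{ij}=\delta_{ij}\nabla v(x_i)+N^{-1}\nabla_y\Phi(x_i,x_j).
$$

Consequently $\|A\|_{\rm op}\le C\sigma^{-d-2}$, and

$$
\operatorname{tr}A\ge N\!\int\nabla\!\cdot v\,d\mu-C\sigma^{-d-2},\qquad |A|^2\le2N\|\nabla v\|_\infty^2+C\sigma^{-2d-4}.
$$

For small $\eta_0$, the iteration is the identity plus a periodic map with Lipschitz constant at most $\frac12$. It is therefore a diffeomorphism.

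Let $\mathbf X_n$ be the vector of particles and $q_n$ its joint density. Define

$$H_n=\frac1N\log\frac{q_n}{p^{\otimes N}}(\mathbf X_n).$$

The change of variables formula, (8) and a Taylor expansion of $V$ give

$$
\begin{aligned}
H_{n+1}-H_n&=\int\big[V(x+hv)-V(x)\big]d\mu-\frac1N\log\det(I+hA)\\
&\le h\int(\nabla V\cdot v-\nabla\!\cdot v)\,d\mu+Ch^2\big(\|v\|_\infty^2+\|\nabla v\|_\infty^2\big)+\frac{C\eta}N .
\end{aligned}
$$

The integral in the last line equals $-D$, because $v=-P_{\tau/2}g$. By Lemma 4.2 the middle term is at most $C\eta hD$. Decreasing $\eta_0$, we obtain

$$
H_{n+1}\le H_n-\tfrac12h_nD_n+C\eta/N. \tag{9}
$$

Now $H_0\le\log B$, and $\mathbb E\,e^{-NH_n}=\int_{\{q_n>0\}}p^{\otimes N}\le1$. By Markov's inequality, $H_n\ge-1$ with probability at least $1-e^{-N}$. Summing (9) proves the claim.

**Mean field.** Apply the same calculation to the diffeomorphism $\mathrm{id}+hv$ of $\mathbb T^d$, with $H_n=\mathrm{KL}(\mu_n\|p)\ge0$. This gives (9) without its last term. $\square$

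## B Detailed Proofs for Section 5

### B.1 A Matrix Inequality

**Lemma B.1.** Let $M\succ0$ and $S\succeq0$ be symmetric $d\times d$ matrices. Let $a>0$, $L\ge1$ and $E=S-aI$. Then

$$
(I-M):S\le-a\min\{\log\det M,\,L\}+C_dL\min\{|E|,\,|E|^2/a\}.
$$

*Proof.* Suppose first that $|E|\le a/2$. Apply $x\ge1+\log x$ to the eigenvalues of $M^{1/2}SM^{1/2}/a$. This gives

$$
(I-M):S\le-a\log\det M+a\big[\operatorname{tr}(E/a)-\log\det(I+E/a)\big]\le-a\log\det M+|E|^2/a,
$$

where we used $x-\log(1+x)\le x^2$ for $|x|\le\frac12$.

Now suppose that $|E|>a/2$. Since $M:S\ge0$,

$$(I-M):S+aL\le\operatorname{tr}S+aL\le(2d+\sqrt d+2L)|E|.$$

In this case $\min\{|E|,|E|^2/a\}\ge|E|/2$, which proves the claim. $\square$

### B.2 Proof of Proposition 5.1

Drop the index $n$, and mark quantities at step $n+1$ with $+$. Equation (4) is the continuity equation with velocity $\bar v=-(\nabla\rho+\rho\nabla V)$. Let $T=\mathrm{id}-\nabla\phi$ be the map from $w$ to $\rho$ in (OT1), and put $\xi=-\nabla\phi$.

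**Step 1: A coupling.** Let $X\sim\mu$, and let $\zeta$ be an independent standard Gaussian vector. Put

$$
Z=X+\frac{\sigma}{\sqrt2}\zeta,\qquad U=hv(X)-\frac{\sigma-\sigma^+}{\sqrt2}\zeta .
$$

Modulo $\mathbb Z^d$, we have $Z\sim w$ and $Z+U\sim w^+$. Since $0\le\sigma-\sigma^+\le rh\sigma$ and $h\le\sigma^{d+2}$, Lemma 4.2 gives

$$
\mathbb E|U|^2\le Ch\epsilon^2. \tag{10}
$$

Move $Y=T(Z)$ along the flow of $\bar v$ for time $h$. The result is $Y+h\bar v(Y)+O(h^2)$ and has law $\rho^+$. Expanding its squared distance to $Z+U$ yields

$$
(\mathcal W^+)^2\le \mathcal W^2+2hQ+Ch(\mathcal W^2+\epsilon^2),\qquad Q=\mathbb E\big[\nabla\phi(Z)\cdot(v(X)-\bar v(Y))\big].
$$

Here we used $\sigma \mathcal W\le \mathcal W^2+\epsilon^2$ and $h\le\epsilon^2$. It remains to prove

$$
Q\le-\tfrac14\|w-\rho\|^2+C\mathcal W^2+C\epsilon^2. \tag{11}
$$

**Step 2: The pressure term.** By (5) with $\Psi=\nabla\phi$,

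$$
Q=\int(I-\nabla T):S+\int\xi\cdot J+\int w\,\xi\cdot(\bar v\circ T).
$$

Let $\Lambda\ge1$ be a constant to be chosen. Until it is chosen, only constants written $C_\Lambda$ depend on it. Set

$$f=w/\rho,\qquad \ell=\min\{\log f,\Lambda\},\qquad \omega=\log\rho\circ T-\log\rho.$$

By (OT1), $\log\det\nabla T=\log f-\omega$. With $L=\Lambda+2\|\log\rho\|_\infty$, it follows that $\min\{\log\det\nabla T,L\}\ge\ell-\omega$.

Apply Lemma B.1 with $M=\nabla T$ and $a=w^2/2$. By Theorem 4.1, we have $|E|^2/a\le CR^2$ where $R\le w$, and $|E|\le CR^2$ where $R>w$. Therefore

$$
(I-\nabla T):S\le-\tfrac12w^2\ell+\tfrac12w^2\omega+C_\Lambda R^2 .
$$

**Step 3: Cancellation of the linear terms.** Taylor expansion gives

$$\omega=\xi\cdot\nabla\log\rho+O(|\xi|^2),\qquad \bar v\circ T=\bar v+O(|\xi|).$$

Since $\xi$ is bounded, Theorem 4.1 also gives $|\xi|\,|J-w^2\nabla V|\le C(w^2|\xi|^2+R^2)$. Hence

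$$
Q\le-\tfrac12\int w^2\ell+\int\xi\cdot\big[\tfrac12w^2\nabla\log\rho+w^2\nabla V+w\bar v\big]+C\int(w+w^2)|\xi|^2+C_\Lambda\epsilon^2 .
$$

The bracket equals

$$-\tfrac12w\nabla\rho+w(w-\rho)\big(\tfrac12\nabla\log\rho+\nabla V\big).$$

Since $T$ pushes $w$ to $\rho$,

$$
\int w\,\xi\cdot\nabla\rho=\int w\,(\rho\circ T-\rho)+O(\mathcal W^2)=\int\rho^2(1-f)+O(\mathcal W^2).
$$

Finally, $w^2|\xi|^2\le Cw|\xi|^2+Cw|w-\rho||\xi|$. With $\Theta=f^2\ell-f+1$, we arrive at

$$
Q\le-\tfrac12\int\rho^2\Theta+C_0\int w\,|w-\rho|\,|\xi|+C\mathcal W^2+C_\Lambda\epsilon^2, \tag{12}
$$

where $C_0$ does not depend on $\Lambda$.

**Step 4: Absorption.** Since $\ell\ge1-1/f$, we have $\Theta\ge(f-1)^2$ everywhere. Choose $\Lambda=1+4C_0\sqrt d$.

Where $f\ge e^\Lambda$, we have $\Theta\ge(\Lambda-1)f^2$, and so

$$C_0w|w-\rho||\xi|\le C_0\sqrt d\,w^2\le\tfrac14\rho^2\Theta.$$

Where $f<e^\Lambda$, the density $w$ is bounded by a constant, and so

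$$C_0w|w-\rho||\xi|\le\tfrac14(w-\rho)^2+C_0^2w^2|\xi|^2\le\tfrac14\rho^2\Theta+C_\Lambda w|\xi|^2.$$

Inserting these bounds in (12) proves (11). $\square$

### B.3 Proof of Theorem 5.2

Let $\bar n=\lfloor t_*/h\rfloor$, so that $\eta\bar n\le t_*\sigma^{-d-2}$. Apply Proposition 4.3 with $B=\max(\rho_0/p)$. With probability at least $1-e^{-N}$,

$$
\sum_{m<\bar n}h\,\epsilon_m^2\le C\Big(\sigma^2+\frac1{N\sigma^d}\Big).
$$

Proposition 5.1 and the discrete Grönwall inequality give

$$\max_{n\le\bar n}\mathcal W_n^2\le e^{C_1t_*}\Big(\mathcal W_0^2+C_1\sum_{m<\bar n}h\,\epsilon_m^2\Big).$$

To conclude, use $W_2(\mu_n,w_n)\le\sigma\sqrt{d/2}$ at step $0$ and at step $n$. $\square$

### B.4 Proof of Proposition 5.3

For an integer $k\ge1/\sigma_n$, take $\mu_0=1+\frac12\cos(2\pi kx_1)$. Testing against the 1-Lipschitz function $\cos(2\pi kx_1)/(2\pi k)$ gives $W_2(\mu_0,p)\ge1/(8\pi k)$.

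Since $V=0$, the iteration commutes with translations. Every $\mu_m$ is therefore $1/k$-periodic in $x_1$ and invariant under translations in the other coordinates. Its Fourier coefficients are supported on the multiples of $(k,0,\dots,0)$ and have modulus at most one. For $m<n$, put $a=\sigma_mk\ge\sigma_nk\ge1$. Then

$$
h_m\|v_m\|_\infty\le\frac1k\sum_{j\ne0}2\pi a^2|j|\,e^{-2\pi^2a^2j^2}\le\frac Ck\,e^{-\sigma_n^2k^2}.
$$

Summing the displacements, we get

$$W_2(\mu_n,p)\ge\frac1k\Big(\frac1{8\pi}-Cn\,e^{-\sigma_n^2k^2}\Big).$$

Take $k=\lceil C'\sigma_n^{-1}\sqrt{\log(n+2)}\rceil$ with a large absolute constant $C'$. The right side is then at least $1/(16\pi k)$. $\square$

## C Complete Proof of Theorem 6.1

Fix $\lambda=(\kappa+\lambda_1)/2$. We use the notation of Appendix B.2 with $\rho=p$, and put

$$
\mathcal E=\|w-p\|^2,\qquad m_k=\int\psi_kw,\qquad y=\sum_{k=1}^{k_0}m_k^2 .
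$$

The cutoff $k_0$ is chosen in Step 1.

**Step 1: High frequencies.** For a smooth function $\psi=\sum_k a_k\psi_k$,

$$\int\psi\,(w-p)=\sum_{k\ge1}a_km_k,\qquad \sum_k\lambda_ka_k^2=\int p^2|\nabla\psi|^2\le\max p\int p|\nabla\psi|^2.$$

Also $\sum_{k\ge1}m_k^2=\int(w-p)^2/p\le C\mathcal E$. By (OT2) and Cauchy–Schwarz,

$$
\mathcal W^2\le4\max p\sum_{k\ge1}\frac{m_k^2}{\lambda_k}\le C_2\Big(y+\frac{\mathcal E}{\lambda_{k_0+1}}\Big), \tag{13}
$$

with $C_2$ independent of $k_0$. Put $C_3=(C_1+2\lambda_1)C_2$, and fix $k_0\ge1$ such that $\lambda_{k_0+1}\ge4C_3$. Proposition 5.1 then gives

$$
(\mathcal W^+)^2\le \mathcal W^2+h\big[-2\lambda_1\mathcal W^2-\tfrac14\mathcal E+C_3y+C\epsilon^2\big]. \tag{14}
$$

**Step 2: Low frequencies.** For $1\le k\le k_0$ we have $m_k^+=\mathbb E\,\psi_k(Z+U)$. Taylor expansion, (10), (5) and Theorem 4.1 give

$$
m_k^+-m_k=h\int w^2\big(\tfrac12\Delta\psi_k-\nabla V\cdot\nabla\psi_k\big)+h\,O\big(\sigma+\epsilon\|w\|+\epsilon^2\big).
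$$

The eigenvalue equation reads $\frac12\Delta\psi_k-\nabla V\cdot\nabla\psi_k=-\lambda_k\psi_k/(2p)$. Since $w^2/p=2w-p+(w-p)^2/p$ and $\int\psi_kp=0$, the integral equals $-\lambda_km_k+O(\mathcal E)$.

Moreover, $\sigma\le\epsilon$ and $\epsilon\|w\|\le C\epsilon+\epsilon^2+\mathcal E$. Thus

$$
m_k^+-m_k=h\big[-\lambda_km_k+O(\mathcal E+\epsilon+\epsilon^2)\big].
$$

Separately, $|m_k^+-m_k|^2\le C\,\mathbb E|U|^2\le Ch\epsilon^2$, and $y\le C$ because $w$ is a probability density. Expand $y^+$ and use $C\sqrt y\,\epsilon\le(\lambda_1-\lambda)y+C'\epsilon^2$ to obtain

$$
y^+\le y+h\big[-(\lambda_1+\lambda)y+C_4\sqrt y\,\mathcal E+C\epsilon^2\big]. \tag{15}
$$

**Step 3: A Lyapunov function.** Set

$$\beta=\frac{\lambda_1-\lambda}{C_3},\qquad \mathcal L=y+\beta \mathcal W^2,\qquad \delta=\Big(\frac{\beta}{4C_4}\Big)^2.$$

Adding $\beta$ times (14) to (15) shows that

$$
\mathcal L_n\le\delta\quad\Longrightarrow\quad\mathcal L_{n+1}\le e^{-2\lambda h_n}\mathcal L_n+C_5h_n\epsilon_n^2. \tag{16}
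$$

By (13) and Lemma 4.2, we also have, at every step,

$$
\mathcal L_n\le C\mathcal E_n\le C_6(D_n+\sigma_n^2). \tag{17}
$$

**Step 4: The accumulated error.** Let $\bar n=\lfloor N/\eta\rfloor$, with $\bar n=\infty$ in the mean-field case. By Proposition 4.3, with probability at least $1-e^{-N}$,

$$\sum_{m<\bar n}h_mD_m\le\Gamma,$$

where $\Gamma$ depends only on $d$, $V$ and $B$. The rest of the proof takes place on this event.

Since $\sigma_m\le e^{-\kappa t_m}$ and $h_m\le1$, for $n\le\bar n$ we have

$$
\begin{aligned}
C_5\sum_{m<n}e^{-2\lambda(t_n-t_{m+1})}h_m\epsilon_m^2
&\le Ce^{-2\kappa t_n}\sum_{m<n}e^{-2(\lambda-\kappa)(t_n-t_m)}h_m(1+D_m)\\
&\le C\Big(\frac1{2(\lambda-\kappa)}+\Gamma\Big)e^{-2\kappa t_n}=:C_7e^{-2\kappa t_n}.
\end{aligned} \tag{18}
$$

**Step 5: Entering the neighborhood and staying there.** Choose $t_*\ge2$ so large that

$$
C_6\big(2\Gamma/t_*+e^{-2\kappa t_*}\big)\le\delta/2,\qquad C_7e^{-2\kappa t_*}\le\delta/2 .
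$$

The time $t_*$ does not depend on $N$, $\eta$ or $\sigma_0$. For $t_n\le2t_*$, the theorem follows from the trivial bound $W_2\le\sqrt d/2$.

Suppose that some $n\le\bar n$ has $t_n>2t_*$. The indices $m$ with $t_*\le t_m\le2t_*$ are then smaller than $\bar n$, and their steps $h_m$ sum to at least $t_*-1\ge t_*/2$. One such index $n_0$ therefore has $D_{n_0}\le2\Gamma/t_*$. By (17), $\mathcal L_{n_0}\le\delta/2$.

Induction using (16) and (18) now gives, for all $n_0\le n\le\bar n$,

$$
\mathcal L_n\le\tfrac\delta2\,e^{-2\lambda(t_n-t_{n_0})}+C_7e^{-2\kappa t_n}\le\delta .
$$

The second inequality keeps (16) applicable at the next step. Since $t_{n_0}\le2t_*$ and $\lambda>\kappa$, the first gives $\mathcal L_n\le Ce^{-2\kappa t_n}$. Finally,

$$
W_2(\mu_n,p)\le\sigma_n\sqrt{d/2}+\sqrt{\mathcal L_n/\beta}\le Ce^{-\kappa t_n}.\qquad\square
$$
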